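# Learning to Schedule in Parallel-Server Queues with Latent Bilinear Rewards and Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parallel-server queueing system with $I$ job classes and $J$ server classes. Mean rewards and service rates are bilinear in $d$-dimensional job and server features, but the scheduler never observes these features. We give a policy whose regret and mean queue length over $T$ time slots are both $\widetilde O(d^3\sqrt{(I+J)\Lambda T})$, where $\Lambda$ bounds the total arrival rate. No incoherence, conditioning, clustering or gap assumption is needed. When the scheduler must choose a perfect matching between $I$ jobs and $I$ servers in every slot, the regret is $\widetilde O(d^3I\sqrt T)$. For fixed $d$ and $I=J$, both regret bounds are optimal up to logarithmic factors. The main difficulty is that exploration uses scarce server capacity. We overcome it with a container argument for low-rank matrices, which permits matrix completion on an arbitrary graph with a small sample budget at every vertex, and a rerouting argument that supplies the samples without changing the planned server loads. The policy is not computationally efficient.

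**Index Terms:** Resource allocation, scheduling, queueing, low-rank bandits, matrix completion, online learning.

## I. Introduction

A computing cluster, a labor platform or a service that routes queries to language models must decide which server handles each job. The quality and speed of the work depend on the pair, and are learned only by trying it. With many job and server classes, there are too many pairs to learn separately.

Kim and Vojnović [1] address this problem with the bilinear reward model $r_{ij}=u_i^\top\Theta v_j$. Their scheduler is given the features $u_i,v_j\in\mathbb R^d$ and learns the $d^2$ entries of $\Theta$. For a fixed number of servers with a common service rate and capacity slack $\delta$, they obtain regret $\widetilde O((\sqrt I+d^2)\sqrt T+1/\delta)$ and mean queue length $O(\sqrt{IT}+1/\delta)$.

This guarantee requires someone to supply the right features. In the cluster experiment of [1], for example, they are built by hand from resource sizes and their reciprocals. We ask whether it is enough for such features to exist. The reward matrix is then an arbitrary matrix of rank at most $d$, with $O(d(I+J))$ degrees of freedom. We allow the service rates to form a second unknown matrix of the same kind.

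Capacity constraints create three obstacles.

1. A server class may be able to handle only about a $1/J$ fraction of the traffic. We therefore cannot learn the job features by testing all job classes on a few reference servers.
2. Sending a job to a saturated server displaces other jobs. The cost of an experiment depends on the whole allocation.
3. Inexpensive experiments are confined to a graph of nearly optimal pairs, and average accuracy on this graph is not enough. A rank-one error can vanish on every edge except those of one induced matching, which may be the best assignment. Even nearly complete graphs on $N$ vertices can be unions of induced matchings of size $N^{1-o(1)}$ [13].

We show that these obstacles cost only logarithmic factors and a polynomial in $d$.

### A. Summary of Contributions

- We give a policy with regret and mean queue length $\widetilde O(d^3\sqrt{(I+J)\Lambda T})$ when features, rewards, service rates and arrival rates are unknown (Theorem 1). The bound is uniform in the number of servers, and any number of capacity constraints may bind.
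- We obtain regret $\widetilde O(d^3I\sqrt T)$ when a perfect matching must be played in each slot (Theorem 2). Learning the pairs separately gives $\widetilde O(I^{3/2}\sqrt T)$ [12]. Theorem 3 gives a lower bound for both models.
- We prove a noisy matrix completion result for arbitrary bipartite graphs with a sample budget at each vertex (Proposition 5). It controls the largest error in each row, after postponing a fraction of the edges.

### B. Related Work

Learning assignment payoffs in queues is studied without low-rank structure in [2], [3], and with known features in [1]. Unknown service rates are treated without such structure in [4], [5], and with observed contexts in [6].

Bandits with an unknown low-rank reward matrix have mainly been studied without capacity constraints. Jain and Pal [7] obtain $T^{2/3}$ regret for incoherent, well-conditioned matrices and $\sqrt T$ regret for rank one. Lee et al. [8] obtain $\widetilde O(\sqrt{d^3(I+J)T})$ when the matrix has only $d$ distinct rows; see also [9]. Jedra et al. [10] obtain $\widetilde O(d^{5/4}(I+J)^{3/4}\sqrt T)$ under incoherence and conditioning assumptions. Closest to the matching model is the work of Tang, Chen and Xu [11]. They analyze low-rank estimation from sampled matchings, with entrywise guarantees under a spikiness condition. We know of no earlier guarantee of order $\sqrt{(I+J)\Lambda T}$ for latent low-rank rewards under capacity constraints, even with known service rates.

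Several ingredients have established origins. Repeated sampling at several accuracies follows [8]. Containers described by a few vertices go back to Kleitman and Winston [14]. Our construction uses leverage-score sampling as in [15] and the counting argument of [16]. The rerouting step uses expander decomposition [17], and groups edges with nearly equal gains as is done for generalized flows in [18]. The induction comparing true and estimated suboptimality follows [19], [20].

### C. Organization of the Paper

Section II defines the model. Section III gives the algorithm and its guarantees, and Section IV concludes. All proofs are in the appendix.

## II. Problem Formulation

### A. System Assumptions

Time is discrete and the system starts empty. Server class $j\in[J]$ has $n_j\ge1$ servers. At the start of each slot, one job of class $i\in[I]$ arrives with probability $\lambda_i$. The vectors of arrival indicators are i.i.d. over time, and their coordinates are pairwise nonpositively correlated. The scheduler knows a number $\Lambda\in[1,I]$ with $\sum_i\lambda_i\le\Lambda$. This covers independent arrivals, as well as the model of [1], which has at most one arrival per slot and $\Lambda=1$.

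In each slot the scheduler matches jobs that are present to servers. Preemption is allowed. Serving a class-$i$ job at a class-$j$ server for one slot yields the reward $r_{ij}$ plus centered 1-sub-Gaussian noise, and completes the job with probability $\mu_{ij}$. Both outcomes are observed. Their law depends only on $(i,j)$, and they are drawn independently for different services.

**Assumption 1.** The unknown matrices $r\in[-1,1]^{I\times J}$ and $\mu\in[\mu_0,1]^{I\times J}$ have rank at most $d$. The numbers $d$ and $\mu_0>0$ are known.

### B. Regret and Queue Length

Let $s_{ij}=1/\mu_{ij}$ be the mean service time and $w_{ij}=r_{ij}s_{ij}$ the mean reward per job. An *allocation* is a matrix $P\ge0$ of routing rates. We write $P(i)$ and $P(j)$ for its row and column sums. Its loads and total overload are

$$\ell_j(P)=\sum_iP_{ij}s_{ij},\qquad \mathrm{ov}(P)=\sum_j(\ell_j(P)-n_j)_+ .$$

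Let $\mathcal A=\{P\ge0:P(i)=\lambda_i\text{ for all }i\}$. The oracle reward rate is

$$r^*=\max\{\langle P,w\rangle:P\in\mathcal A,\ \mathrm{ov}(P)=0\}.$$

For a common service rate, this is the benchmark of [1]. The *regret* $R(T)$ is $r^*T$ minus the expected reward collected in $T$ slots. The *queue length* $Q(t)$ is the number of jobs present at the end of slot $t$.

### C. Additional Assumptions and Notation

**Assumption 2.** The oracle problem is feasible, and the scheduler knows $\Gamma\ge1$ such that

$$\langle P,w\rangle\le r^*+(\Gamma-1)\,\mathrm{ov}(P)\qquad\text{for all }P\in\mathcal A. \tag{1}$$

Inequality (1) bounds the price of capacity. For a feasible system it holds in the following cases.

*Service rates that depend only on the job class.* Here $\Gamma=3$ works, even at critical load. Excess work can be moved to spare capacity, at a loss of at most 2 per unit of work.

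*Relative slack $\delta$.* Suppose that some allocation in $\mathcal A$ has $\ell_j\le(1-\delta)n_j$ for all $j$. Then $\Gamma=5/(\delta\mu_0)$ works. Indeed, optimal capacity prices $p$ satisfy $\delta\sum_jp_jn_j\le2\sum_jn_j$, so $p_{j'}\le2/\delta$ for some $j'$. If $p_j>0$, an optimal allocation uses some pair $(i,j)$. Complementary slackness gives $(p_j-r_{ij})s_{ij}\le(p_{j'}-r_{ij'})s_{ij'}$, and hence $p_j\le1+3/(\delta\mu_0)$.

*Notation.* Put $N=I+J$ and $L=\lceil\log(NT)\rceil$. We may assume $d\le N$. Constants in $O(\cdot)$ depend only on $\mu_0$ and $\Gamma$, and $\widetilde O(\cdot)$ also hides a fixed power of $L$. The symbol $C_0$ denotes a sufficiently large constant, which may differ between uses.

"With high probability" (w.h.p.) means with conditional failure probability at most $(NT)^{-c}$. Any fixed $c$ can be obtained by enlarging the constants. We take union bounds over polynomially many such events without further mention.

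## III. Algorithm and Theoretical Guarantees

### A. Algorithm

The policy runs in phases. In each phase it plays only allocations that appear nearly optimal, and learns enough to evaluate all nearly optimal allocations more accurately.

*1) Expected allocation.* Given estimates $\hat\lambda$, $\hat r\in[-1,1]^{I\times J}$ and $\hat\mu\in[\mu_0,1]^{I\times J}$, define $\hat s,\hat w,\hat\ell$ by substitution. With $\beta=2/\mu_0$, let

$$\widehat{\mathcal D}=\{P\ge0:P(i)=\hat\lambda_i,\ \hat\ell_j(P)\le\beta n_j\text{ for all }i,j\},$$

$$\hat f(P)=\langle P,\hat w\rangle-\Gamma\sum_j(\hat\ell_j(P)-n_j)_+,\qquad \hat g(P)=\max_{\widehat{\mathcal D}}\hat f-\hat f(P).$$

Thus $\hat g$ is the estimated suboptimality of an allocation.

*2) Randomized assignment.* To *play* $P\in\widehat{\mathcal D}$, the policy independently sends each arriving class-$i$ job to server class $j$ with probability $P_{ij}/\hat\lambda_i$. If $\hat\lambda_i=0$, it uses server class 1. A job stays with its server class until completion, and no server idles while a job sent to its class waits. Some jobs are designated as *tests*. They have preemptive priority for their first slot of service, whose outcome is used for estimation.

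*3) Learning strategy.* The procedure EXPLORE, specified in Appendix B, chooses the allocations and the tests. In Algorithm 1, $\kappa$ is a sufficiently large constant times a fixed power of $L$.

> **Algorithm 1: Scheduling with latent features**
>
> Initialize all entries of $\hat r$ to 0 and all entries of $\hat\mu$ to 1.
>
> For $h=0,1,2,\dots$, until slot $T$:
>
> 1. Set $\varepsilon_h=\kappa d^3\sqrt{N\Lambda/2^h}$.
> 2. If $h=0$, set $\hat\lambda=0$. Otherwise, let $\bar\lambda_i$ be the arrival frequency in the first $u=2^{h-1}$ slots, and set $\hat\lambda_i=(\bar\lambda_i-C_0\sqrt{\bar\lambda_iL/u}-C_0L/u)_+$.
> 3. Run EXPLORE$(6\varepsilon_h,2^h)$.
> 4. Replace $\hat r,\hat\mu$ by its output, clipped to the allowed ranges.

If a subroutine would exceed its budget or fails to obtain its samples, the policy sends all later arrivals to server class 1. W.h.p. this does not occur.

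### B. Regret and Queue Length Bounds

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$R(T)\le\widetilde O\big(d^3\sqrt{(I+J)\Lambda T}\big),\qquad \max_{t\le T}\mathbb E[Q(t)]\le\widetilde O\big(d^3\sqrt{(I+J)\Lambda T}\big).$$

In the model of [1], we have $\Lambda=1$ and $\Gamma=3$. The regret is then $\widetilde O(d^3\sqrt{(I+J)T})$, with no dependence on the number of servers or the slack. For fixed $d$, this recovers the dependence on $I$ and $T$ in [1] without access to the features.

Taking $r=0$ and $\Gamma=1$ gives a result about service rates alone. For every feasible arrival vector, unknown low-rank service rates can be learned with backlog $\widetilde O(d^3\sqrt{(I+J)\Lambda T})$.

The next theorem does not use queues to absorb the cost of exploration. In the *matching model*, $I=J$ and $\lambda_i=n_j=\mu_{ij}=1$ are known. The scheduler must choose a perfect matching in every slot.

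**Theorem 2.** *In the matching model, there is a policy with $R(T)\le\widetilde O(d^3I\sqrt T)$ for every $r\in[-1,1]^{I\times I}$ of rank at most $d$.*

**Theorem 3.** *Let $I=J$ be even, $n_j=\mu_{ij}=1$, $\lambda_i=\Lambda/I$ and $T\ge16I/\Lambda$. Let the noise be standard Gaussian. For every policy there is a rank-one reward matrix with entries in $[-1,1]$ for which $R(T)\ge\sqrt{I\Lambda T}/16$.*

With $\Lambda=I$, Theorem 3 applies to the matching model. For every fixed rank, the minimax regret of that model is therefore $I\sqrt T$, up to logarithmic factors.

### C. Estimation Guarantees

The upper bounds rest on two propositions.

**Proposition 4 (Learning from nearly optimal allocations).** *Fix estimates with $\hat\lambda\le\lambda$ and $\widehat{\mathcal D}\ne\emptyset$. Let $\gamma>0$ and let $\tau\le T$ be a positive integer. The procedure EXPLORE$(\gamma,\tau)$ runs for between $\tau$ and $\widetilde O(\tau)$ slots and plays only allocations $P\in\widehat{\mathcal D}$ with $\hat g(P)\le3\gamma$. W.h.p. it returns $r',\mu'$ such that*

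$$\max_{P\in\widehat{\mathcal D}:\ \hat g(P)\le\gamma}\ \sum_{i,j}P_{ij}\big(|r'_{ij}-r_{ij}|+|\mu'_{ij}-\mu_{ij}|\big)\le\widetilde O\big(d^3\sqrt{N\Lambda/\tau}\big).$$

*The hidden factors do not depend on $\gamma$.*

We call the two sides of a bipartite graph *rows* and *columns*, and identify the graph with its edge set.

**Proposition 5 (Completion with vertex budgets).** *Let $H$ be a bipartite graph with at most $M$ vertices and degrees at most $k$, where $1\le k\le M$. Let $X_{ij}=\langle u_i,v_j\rangle\in[-1,1]$ for unknown $u_i,v_j\in[-1,1]^d$. A sample of an edge $e$ returns $X_e$ plus independent 1-sub-Gaussian noise. Let $A>0$, and suppose $M,A\le(NT)^{O(1)}$.*

*There is a procedure COMPLETE that uses $\widetilde O(1)$ rounds and requests at most $A$ samples at each vertex in each round. W.h.p. it returns estimates $\widehat X$ and a postponed set $H_0\subseteq H$ with $|H_0|\le Mk/64$, such that*

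$$\sum_{\text{rows }i}\ \max_{j:(i,j)\in H\setminus H_0}(\widehat X_{ij}-X_{ij})^2\le\widetilde O(d^6M/A).$$

An empty maximum is zero. Every matrix of rank at most $d$ with entries in $[-1,1]$ has the required factorization. Choose a column basis of maximal volume; by Cramer's rule, every column has coefficients in $[-1,1]$ in this basis, as in [21].

**Remark (Scope).** COMPLETE searches exponentially large finite sets, so these results concern statistical cost and not computation. We do not claim that the power $d^3$ is optimal. The queue bound covers the horizon $T$, whereas the bound in [1] holds at all times.

## IV. Conclusion

For fixed rank, a scheduler can learn latent bilinear rewards and service rates at the rate suggested by counting parameters, even when every experiment competes for server capacity. The same holds for rewards when a perfect matching is required in each slot. It remains open whether a polynomial-time policy attains this rate, and what the optimal dependence on the rank is.

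## Appendix

### A. Proofs of Theorems 1 and 2

*1) Proof outline.* Let $P^*$ solve the oracle problem, and define

$$f(P)=\langle P,w\rangle-\Gamma\,\mathrm{ov}(P),\qquad g(P)=r^*-f(P).$$

The function $g$ is convex and $g(P^*)=0$. By (1), every $P\in\mathcal A$ satisfies

$$g(P)\ge\mathrm{ov}(P)\ge0,\qquad g(P)\ge r^*-\langle P,w\rangle. \tag{2}$$

Let $P_t\in\mathcal A$ be the matrix of actual routing rates in slot $t$, given the past. Lemma 6 bounds regret and queue length in terms of $\sum_tg(P_t)$. Lemma 7 bounds this sum using Proposition 4. Together they prove Theorem 1.

*2) Proof of Theorem 1.*

**Lemma 6.** *Both $R(T)$ and $\max_{t\le T}\mathbb E[Q(t)]$ are at most $O\big(\sum_{t\le T}\mathbb E[g(P_t)]+\sqrt{N\Lambda T}\big)$.*

*Proof.* Let $W_j(t)$ be the sum of $s_{ij}$ over the jobs at server class $j$ at the end of slot $t$. Let $S_j(t)$ be the number of its busy servers in that slot. Each service reduces $W_j$ by $s_{ij}\mu_{ij}=1$ in expectation. Therefore

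$$W_j(t)=\sum_{u\le t}\big(\ell_j(P_u)-S_j(u)\big)+Z_j(t)$$

for a martingale $Z_j$ with $Z_j(0)=0$. Put $x_t=\sum_j\mathbb E[S_j(t)]$. Since $W_j\ge0$, we have $\sum_{t\le T}x_t\le\Lambda T/\mu_0$.

Arrivals are nonpositively correlated and service outcomes are independent. The increment of $Z_j$ in slot $t$ therefore has second moment $O(\mathbb E[P_t(j)+S_j(t)])$. The inequalities of Doob and Cauchy–Schwarz give

$$\sum_j\mathbb E\max_{t\le T}|Z_j(t)|=O(\sqrt{J\Lambda T}).$$

As servers do not idle unnecessarily, $S_j$ increases in a slot by at most the number of new arrivals at $j$. Hence $x_t\le x_{t-1}+\Lambda$, and so $x_t^2-x_{t-1}^2\le2\Lambda x_t$. Summing and using $\Lambda\le N$ gives $x_t=O(\Lambda\sqrt T)=O(\sqrt{N\Lambda T})$.

Let $u\le t$ be the last slot with $S_j(u)<n_j$, or $u=0$ if there is none. Then $W_j(u)\le S_j(t)/\mu_0$. This is clear if $u=t$, and otherwise it follows from $S_j(t)=n_j$. Consequently,

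$$W_j(t)\le S_j(t)/\mu_0+\sum_{v\le t}(\ell_j(P_v)-n_j)_++2\max_{v\le t}|Z_j(v)|.$$

Since $Q(t)\le\sum_jW_j(t)$, the queue bound follows from (2).

For each pair $(i,j)$, the expected number of service slots is $s_{ij}$ times the expected number of completions. The expected reward is therefore at least $\sum_t\mathbb E\langle P_t,w\rangle-\mathbb E[Q(T)]/\mu_0$. The regret bound follows from (2). ∎

**Lemma 7.** *W.h.p., $g(P_t)=O(\varepsilon_h)$ throughout every phase $h$.*

*Proof.* For the current estimates, define

$$\mathrm{err}(P)=\sum_{i,j}P_{ij}\big(|\hat w_{ij}-w_{ij}|+\Gamma|\hat s_{ij}-s_{ij}|\big).$$

Then $|f-\hat f|\le\mathrm{err}$, and the expression in parentheses is $O(|\hat r_{ij}-r_{ij}|+|\hat\mu_{ij}-\mu_{ij}|)$. For any allowed estimates, $f$, $\hat f$ and $\mathrm{err}$ are $O(1)$-Lipschitz in the entrywise $\ell_1$ norm.

Let $\mathcal K=\{P\in\mathcal A:P(j)\le(\beta+1)n_j\text{ for all }j\}$. Note that $P^*(j)\le n_j$. We prove by induction that at the start of phase $h$,

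$$\mathrm{err}(P)\le\varepsilon_h+g(P)/4\qquad\text{for all }P\in\mathcal K. \tag{3}$$

For $h=0$, this holds because $\mathrm{err}(P)=O(\Lambda)$ and $\Lambda\le\sqrt{N\Lambda}$. Assume (3), and write $\varepsilon=\varepsilon_h$.

*Arrival rates.* By Bernstein's inequality, w.h.p. $0\le\lambda_i-\hat\lambda_i\le O(\sqrt{\lambda_iL/2^h})$ for all $i$. For $\lambda_i\le L/2^h$, the upper bound uses only $\hat\lambda_i\ge0$.

For $P\in\mathcal A$, let $P^\downarrow$ be obtained by scaling its rows to have sums $\hat\lambda$. For $P\in\widehat{\mathcal D}$, let $P^\uparrow=P+P^*-(P^*)^\downarrow$, which lies in $\mathcal K$. Both maps move a matrix by $\|\lambda-\hat\lambda\|_1$. They therefore change $f,\hat f,\mathrm{err}$ by at most

$$\zeta=O(\sqrt{N\Lambda L/2^h})=\widetilde O(\varepsilon/\kappa).$$

We choose $\kappa$ so that $\zeta\le\varepsilon$.

*Cost of the phase.* By (3),

$$\hat f(P)\le r^*-\tfrac34g(P^\uparrow)+2\varepsilon\quad(P\in\widehat{\mathcal D}),\qquad \hat f(P^\downarrow)\ge r^*-\tfrac54g(P)-2\varepsilon\quad(P\in\mathcal K).$$

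Since $(P^*)^\downarrow\in\widehat{\mathcal D}$, it follows that $|\max_{\widehat{\mathcal D}}\hat f-r^*|\le2\varepsilon$. Thus

$$g(P^\uparrow)\le\tfrac43(\hat g(P)+4\varepsilon)\quad(P\in\widehat{\mathcal D}),\qquad \hat g(P^\downarrow)\le\tfrac54g(P)+4\varepsilon\quad(P\in\mathcal K). \tag{4}$$

Every played allocation $P$ has $\hat g(P)\le18\varepsilon$. The actual rates $P_t$ are within $2\|\lambda-\hat\lambda\|_1$ of $P^\uparrow$. Hence $g(P_t)=O(\varepsilon)$.

*Induction step.* Given $P\in\mathcal K$, put

$$\alpha=\min\{1/(\beta+1),\ \varepsilon/g(P)\},\qquad P_\alpha=(1-\alpha)P^*+\alpha P.$$

Then $g(P_\alpha)\le\varepsilon$ and $P_\alpha(j)\le2n_j$. So $P_\alpha^\downarrow\in\widehat{\mathcal D}$, and $\hat g(P_\alpha^\downarrow)\le6\varepsilon$ by (4).

Let $\mathrm{err}'$ refer to the new estimates. Proposition 4 gives $\mathrm{err}'(P_\alpha)\le\widetilde O(\varepsilon/\kappa)+\zeta$. For large enough $\kappa$, this is at most $\varepsilon/(4(\beta+1))$. Since $\alpha P\le P_\alpha$ entrywise,

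$$\mathrm{err}'(P)\le\mathrm{err}'(P_\alpha)/\alpha\le\varepsilon/4+g(P)/4.$$

This proves (3) for phase $h+1$. ∎

Phase $h$ lasts $\widetilde O(2^h)$ slots and starts only if $2^h\le T$. Since $g=O(\Lambda)$ on $\mathcal A$, failure events contribute $O(1)$. Therefore

$$\sum_{t\le T}\mathbb E[g(P_t)]\le\widetilde O\Big(\sum_{h:\,2^h\le T}2^h\varepsilon_h\Big)=\widetilde O(d^3\sqrt{N\Lambda T}),$$

and Lemma 6 completes the proof of Theorem 1. ∎

*3) Proof of Theorem 2.* Run the algorithm with $\Lambda=I$, $\Gamma=3$ and $\beta=1$, using the known values of $\lambda$ and $\mu$. Then $\widehat{\mathcal D}$ is the set of doubly stochastic matrices.

To play $P$, draw in each slot an independent random permutation matrix with mean $P$. This is possible by Birkhoff's theorem. The only property of the routing used in Appendix B is that each edge $e$ is used with probability at least $P_e$, independently over slots. This remains true if each matched pair is attributed to one of the rows representing its job class, with probabilities proportional to their rates for that pair. Every test is served immediately.

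The proof of Lemma 7 now applies with $\mathcal K=\widehat{\mathcal D}$ and $P^\uparrow=P^\downarrow=P$. The inclusion $P_\alpha\in\widehat{\mathcal D}$ follows from convexity. Finally, $R(T)=\sum_t\mathbb E[g(P_t)]\le\widetilde O(d^3I\sqrt T)$. ∎

### B. Proof of Proposition 4

*1) Proof outline.* EXPLORE maintains a set of unresolved pairs. It finds a large subgraph on which every request within a vertex budget can be met by a nearly optimal allocation. Proposition 5 then resolves a constant fraction of this subgraph. We first prove the two facts needed to construct the allocations.

*2) Reduced costs and rerouting.*

**Lemma 8.** *There are $c_{ij}\ge0$ and a nonnegative function $\Psi$ such that $\hat g(P)=\langle P,c\rangle+\Psi(\hat\ell(P))$ on $\widehat{\mathcal D}$.*

*Proof.* Put $\psi(x)=\Gamma\sum_j(x_j-n_j)_+$. Maximizing $\hat f$ is a linear program, with additional variables $x_j\le\beta n_j$ for the loads. Let $\alpha_i$ and $\pi_j$ be optimal multipliers of the constraints $P(i)=\hat\lambda_i$ and $\hat\ell_j(P)=x_j$. Strong duality gives $c_{ij}:=\alpha_i+\pi_j\hat s_{ij}-\hat w_{ij}\ge0$ and

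$$\max_{\widehat{\mathcal D}}\hat f=\langle\alpha,\hat\lambda\rangle+\max_{x:\,x_j\le\beta n_j}\{\langle\pi,x\rangle-\psi(x)\}.$$

Subtract the identity $\hat f(P)=\langle\alpha,\hat\lambda\rangle-\langle P,c\rangle+\langle\pi,\hat\ell(P)\rangle-\psi(\hat\ell(P))$. ∎

For a vector $x$ on edges, let $x(v)$ be its sum over the edges at vertex $v$.

**Lemma 9.** *Let $0<\phi\le1$, and let $E$ be a bipartite graph on a vertex set $U$, $|U|\ge2$, with degrees at most $k$. Suppose that at least $\phi k|S|$ edges leave every $S\subset U$ with $|S|\le|U|/2$. Give the edges weights $\sigma_e\in[1,1+\phi/4]$.*

*There is a set $E'\subseteq E$ with $|E'|\ge7|E|/8$ and the following property. For every $x\ge0$ supported on $E'$ with $x(v)\le\phi k/32$ for all $v$, some $y\in[-1,1]^E$ has the same row sums and the same $\sigma$-weighted column sums as $x$. Moreover, $\sum_ex_e\le|E|/32$.*

*Proof.* Every degree is at least $\phi k$, which gives the last assertion.

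For $z\in\mathbb R^U$ and $e=(i,j)$, put $d_e(z)=z_i-\sigma_ez_j$ and $\|z\|_E=\sum_e|d_e(z)|$. By the separating hyperplane theorem, $y$ exists if $\sum_ex_e|d_e(z)|\le\|z\|_E$ for every $z$.

Integrating the cut condition over the level sets of $z$ gives

$$\sum_{(i,j)\in E}|z_i-z_j|\ge\phi k\sum_v|z_v-\mathrm{median}(z)|.$$

If $\sum_vz_v=0$, the sum on the right is at least $\|z\|_1/2$. Inserting the weights changes the left side by at most $\phi k\|z\|_1/4$. Hence

$$\|z\|_E\ge\phi k\|z\|_1/4\qquad\text{whenever }\textstyle\sum_vz_v=0. \tag{5}$$

Let $z^*$ minimize $\|z\|_E$ subject to $\sum_vz_v=1$. Define

$$E'=\{e:|d_e(z^*)|\le8\|z^*\|_E/|E|\}.$$

By Markov's inequality, $|E'|\ge7|E|/8$.

Write an arbitrary $z$ as $az^*+z'$ with $\sum_vz'_v=0$. Minimality gives $\|az^*\|_E\le\|z\|_E$, so $\|z'\|_E\le2\|z\|_E$. By (5),

$$\sum_ex_e|d_e(z)|\le\tfrac14\|az^*\|_E+\tfrac{\phi k}{16}\|z'\|_1\le\tfrac34\|z\|_E.\qquad ∎$$

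*3) The procedure EXPLORE.* Represent job class $i$ by $\lceil N\hat\lambda_i/\Lambda\rceil$ rows, which share the rate $\hat\lambda_i$ equally. There are at most $2N$ rows, each of rate at most $\Lambda/N$. The columns are the server classes.

We now use allocations on row–column pairs with these row sums, and evaluate them by merging the rows of each class. To play one, send a class-$i$ job along an edge $e$ at one of its rows with probability $P_e/\hat\lambda_i$. Let $\mathcal P$ be the compact convex set of such allocations that merge into $\widehat{\mathcal D}$ and have $\hat g\le\gamma$.

The final estimate for a class is the average of the estimates for its rows, and is arbitrary if it has no rows. An allocation on classes can be split equally among their rows. By convexity, it therefore suffices to bound the error uniformly over $\mathcal P$.

Initially, let $G$ contain the edges with $\max_{P\in\mathcal P}P_e\ge1/(N^2T)$. The other edges receive arbitrary bounded estimates and contribute error $O(1/T)$. Set $\phi=1/(64\log_2(8N))$. Repeat the following steps until $G$ is empty.

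*Step 1: Choose a design.* Let $\bar P$ maximize $\sum_{e\in G}\log P_e$ over $\mathcal P$. First-order optimality gives

$$\sum_{e\in G}P_e/\bar P_e\le|G|\qquad\text{for all }P\in\mathcal P.$$

In particular, $1/(2N^4T)\le\bar P_e\le1$ on $G$. Group the edges so that, within a group, $\bar P_e$ varies by a factor of at most 2 and $\hat s_e$ by a factor of at most $1+\phi/4$. This requires $O(L^2)$ groups.

Let $G'$ be a largest group, and choose $\xi$ with $\xi\le\bar P_e\le2\xi$ on $G'$. Then

$$\sum_{e\in G'}P_e\le2\xi|G|=\widetilde O(\xi|G'|)\qquad\text{for all }P\in\mathcal P. \tag{6}$$

*Step 2: Bound the degrees.* Put $k=\lceil|G'|/N\rceil$. Split each vertex of $G'$ of degree $m$ into $\lceil m/k\rceil$ copies of degree at most $k$. Copies inherit the latent vectors.

The number of resulting vertices is at most $M=\lfloor8|G'|/k\rfloor$. For $k=1$, it is $2|G'|$. For $k>1$, it is at most $2|G'|/k+3N$, and $N\le2|G'|/k$. Also $k\le M\le8N$, because $k\le2N$, and $M\ge4N$ when $k>1$.

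*Step 3: Select a subgraph.* Start with all vertices in one part. Whenever a part $U$ has a subset $S$ with $|S|\le|U|/2$ and fewer than $\phi k|S|$ edges to $U\setminus S$, split the part and remove these edges. Each vertex is on the smaller side at most $\log_2M$ times. So at most $\phi kM\log_2M\le|G'|/8$ edges are removed.

Apply Lemma 9 to each final part with at least two vertices, with $\sigma$ proportional to $\hat s$. Take the union of the sets $E'$, and remove the edges with $c_e>8\gamma/(\xi|G'|)$. There are at most $|G'|/8$ such edges, since $\langle\bar P,c\rangle\le\gamma$. The remaining graph $H$ has $|H|\ge|G'|/2$.

Let $x\ge0$ be supported on $H$, with $x(v)\le\phi k/32$ at every vertex. Take $y$ from Lemma 9 in each part, and set

$$P^x=\bar P+\xi(x-y).$$

Then $\xi x\le P^x\le2\bar P+\xi x$. The allocation $P^x$ has the same row sums and estimated loads as $\bar P$. By Lemma 8,

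$$\hat g(P^x)\le2\hat g(\bar P)+\xi\langle x,c\rangle\le2\gamma+\gamma/4\le3\gamma .$$

*Step 4: Sample and complete.* Run COMPLETE on $H$, once for $r$ and once for $\mu$, with

$$A=\phi k\xi\tau/(32C_0L).$$

Samples of $\mu$ are completion indicators. Suppose that a round requests $m_e$ samples of each edge $e$. Set $x_e=C_0Lm_e/(\xi\tau)$, with the same $C_0$. Then $x(v)\le\phi k/32$.

Play $P^x$ for $\tau+\lceil\beta\tau\rceil$ slots. The number of jobs sent along $e$ in the first $\tau$ slots is binomial with mean at least $C_0Lm_e$. W.h.p. it is at least $m_e$. Designate the first $m_e$ of these jobs as tests. Server class $j$ receives at most $\tau P^x(j)\le\beta\tau n_j$ tests, so their priority ensures that all are served by the end of the round.

Let $H_1$ be the set of edges of $H$ that neither run postpones. Store their estimates and remove them from $G$.

*4) Analysis.* We have $|H_1|\ge|G'|/2-2Mk/64\ge|G'|/4$. Each iteration thus removes at least a $1/O(L^2)$ fraction of $G$. There are $O(L^3)$ iterations, taking $\widetilde O(\tau)$ slots in total. If fewer than $\tau$ slots are used, play a maximizer of $\hat f$ for the remainder.

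Let $X$ be $r$ or $\mu$, and let $P\in\mathcal P$. Each row copy carries $P$-mass at most $\Lambda/N$. By Cauchy–Schwarz, (6) and Proposition 5,

$$\Big(\sum_{e\in H_1}P_e|\widehat X_e-X_e|\Big)^2\le\widetilde O(\xi|G'|)\cdot\frac\Lambda N\cdot\widetilde O\Big(\frac{d^6M}{k\xi\tau}\Big)\le\widetilde O\Big(\frac{d^6N\Lambda}{\tau}\Big).$$

The last step uses $M\le8N$ and $|G'|\le kN$. Summing the errors over the iterations proves the proposition. ∎

### C. Proof of Proposition 5

*1) Proof outline.* We fit a low-rank matrix to a random set of accurately measured edges, and then sample the edges where the fit is far off. This sample is sparse. It supports generalization only over sets that can be described with $\widetilde O(d^3M/k)$ bits.

We cover the sample by two types of sets with such descriptions. The first type consists of small edge sets called containers, which we postpone. The second consists of all edges in rows that have an error in a short list of columns. There are few such rows. The listed columns appear only in the analysis and are never measured in full.

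It suffices to use $\widetilde O(A)$ samples per vertex and round, since $A$ can then be divided by a power of $L$. We may also assume $A\ge d^3$, since otherwise $\widehat X=0$ suffices.

Let $\mathbb G$ be the set of multiples of $1/\lceil4dA\rceil$ in $[-1,1]$. Define

$$\eta=\frac1{C_0L^2},\quad \eta'=\frac{\eta}{32d},\quad \nu=\Big\lceil\frac{32dM}{\eta'k}\Big\rceil,\quad t=\Big\lceil\frac{2\nu k}{\eta M}\Big\rceil,\quad K^2=\frac{2(1+10t)}{\eta'}.$$

Thus $\nu=\widetilde O(d^2M/k)$, $t=\widetilde O(d^2)$ and $K^2=\widetilde O(d^3)$. We write $i\sim j$ for adjacency and $\mathrm{col}(e)$ for the column of an edge.

*2) Containers.* A container of the *first kind* is specified by a sequence of $\nu$ edges. Call a vertex *crowded* if at least $t$ terms of the sequence have an endpoint adjacent to it. The container consists of all edges with a crowded endpoint.

A container of the *second kind* is specified by columns $j_1,\dots,j_\nu$ and vectors $b^{(1)},\dots,b^{(\nu)}\in\mathbb G^{2d}$. Define

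$$V_i=A^{-1}\mathrm{Id}+\sum_{l:\,j_l\sim i}b^{(l)}b^{(l)\top},$$

$$\mathcal W_j=\big\{b\in\mathbb R^{2d}:\ b^\top V_i^{-1}b>1\text{ for at most }\eta'k\text{ rows }i\sim j\big\}.$$

The container consists of the edges $(i,j)$ for which some $b\in\mathcal W_j$ satisfies $b^\top V_i^{-1}b>2/\eta'$.

The family of containers does not depend on $X$. It has $\exp(O(\nu dL))$ members.

**Lemma 10.** *Every container has at most $\eta Mk$ edges.*

*Proof.* For the first kind, there are at most $2\nu k/t\le\eta M$ crowded vertices.

For the second kind, fix a column $j$, and let $m$ be the number of container edges at $j$. If $\eta'k<1$, then $m=0$. Otherwise, include each neighbor of $j$ in a random set $S$ independently with probability $1/(2\eta'k)$. Put $\Sigma=\sum_{i\in S}V_i^{-1}$.

Let $(i,j)$ be a container edge with witness $b\in\mathcal W_j$, and condition on $i\in S$. With probability at least $1/2$, every other $i'\in S$ satisfies $b^\top V_{i'}^{-1}b\le1$. With probability at least $3/4$, there are at most $2/\eta'$ other members. Both events hold with probability at least $1/4$, and then

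$$\mathrm{tr}(\Sigma^{-1}V_i^{-1})\ge\frac{b^\top V_i^{-1}b}{b^\top\Sigma b}>\frac12.$$

These traces are nonnegative and sum to $2d$ over any nonempty $S$. Taking expectations gives $m/(16\eta'k)\le2d$. Hence $m\le\eta k$. ∎

The next lemma shows that a set of large errors is either concentrated in a container or has many errors between its own rows and columns.

**Lemma 11.** *Let $\Delta_{ij}=\langle a_i,b_j\rangle$, where $\|a_i\|^2\le A$ and $b_j\in\mathbb G^{2d}$. Let $B\subseteq D$ be edge sets such that $|\Delta_e|\le1$ for edges outside $D$ and $|\Delta_e|>K$ on $B$. Let $F\subseteq B$ be nonempty, and suppose that every container holds fewer than $|F|/16$ edges of $F$.*

*Let $\deg_F(v)$ count the edges of $F$ that have an endpoint adjacent to $v$. Define*

$$F'=\{e\in F:\deg_F(v)<t|F|/\nu\text{ at both endpoints }v\text{ of }e\},$$

$$z_i=|\{e\in F':(i,\mathrm{col}(e))\in D\}|.$$

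*Then $|F'|\ge7|F|/8$, and at least half of the edges of $F'$ lie in rows with $z_i\ge|F'|/(8\nu)$.*

*Proof.* Draw $\nu$ independent uniform edges from $F$. A vertex with $\deg_F(v)\ge t|F|/\nu$ is crowded with probability at least $1/2$. This uses the fact that a binomial variable is at least the integer part of its mean with probability at least $1/2$. Some container of the first kind therefore holds at least $|F\setminus F'|/2$ edges of $F$. This proves the first claim.

Suppose that the second claim fails. Draw independent uniform edges $e_0,e_1,\dots,e_\nu$ from $F'$, with columns $j_0,\dots,j_\nu$, and write $e_0=(i,j_0)$. Form the container of the second kind from $j_1,\dots,j_\nu$ and their vectors $b_{j_l}$.

With probability at least $1/2$, we have $z_i<|F'|/(8\nu)$. Condition on such an $e_0$. The probability that $(i,j_l)\in D$ for some $l\ge1$ is at most $1/8$. The number of $l\ge1$ with $j_l\sim i$ has mean at most $\nu\deg_F(i)/|F'|\le8t/7$, so it exceeds $10t$ with probability at most $1/8$. If neither event occurs, then

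$$a_i^\top V_ia_i\le1+10t. \tag{7}$$

Thus (7) holds with probability at least $3/8$.

Next, remove the conditioning and fix any row $i'$. Let $V^+=V_{i'}+\mathbf 1\{j_0\sim i'\}b_{j_0}b_{j_0}^\top$. The variables

$$x_l=\mathbf 1\{j_l\sim i'\}\,b_{j_l}^\top(V^+)^{-1}b_{j_l},\qquad 0\le l\le\nu,$$

are nonnegative and exchangeable, and their sum is at most $2d$. If $j_0\sim i'$ and $b_{j_0}^\top V_{i'}^{-1}b_{j_0}>1$, the Sherman–Morrison formula gives $x_0>1/2$. This has probability at most $4d/\nu$. Summing over $i'$ and applying Markov's inequality yields

$$\mathbb P(b_{j_0}\notin\mathcal W_{j_0})\le\frac{4dM}{\nu\eta'k}\le\frac18.$$

With probability at least $1/4$, we therefore have both (7) and $b_{j_0}\in\mathcal W_{j_0}$. On this event, Cauchy–Schwarz gives

$$K^2<\Delta_{e_0}^2\le(1+10t)\,b_{j_0}^\top V_i^{-1}b_{j_0},$$

so $e_0$ belongs to the container. Since $e_0$ is independent of the container, some container holds at least $|F'|/4>|F|/16$ edges of $F$. This is a contradiction. ∎

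*3) The procedure COMPLETE.* Use the $O(L)$ scales $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta^2\ge d^3/A$. At scale $\theta$, put $p=\min\{1,A\theta^2/k\}$.

A *query* of $e$ at scale $\theta$ returns the average $Y_e^\theta$ of $\lceil C_0L/\theta^2\rceil$ samples. A repeated query reuses the answer. We regard the answers for all edges and scales as drawn in advance. W.h.p. all of them satisfy $|Y_e^\theta-X_e|\le\theta/2$. Fix such answers. All remaining probabilities refer to the procedure's own random choices.

A *grid matrix* is a matrix with factor vectors in $\mathbb G^d$. There are $\exp(O(dML))$ of them. Rounding the true factors gives a grid matrix $X^\circ$ with $|X_e^\circ-X_e|\le1/(4A)$. Hence $|X_e^\circ-Y_e^\theta|\le\theta$ for every edge and scale.

*Step 1: Fit.* At every scale, query each edge independently with probability $p$. Choose one grid matrix $\widehat X$ satisfying $|\widehat X_e-Y_e^\theta|\le\theta$ for all these queries. Such a matrix exists because $X^\circ$ qualifies.

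For each scale, define

$$D=\{e:|\widehat X_e-Y_e^\theta|>\theta\},\qquad B=\{e:|\widehat X_e-Y_e^\theta|>(2K+1)\theta\}.$$

A query reveals whether an edge belongs to $D$ and whether it belongs to $B$. A union bound over grid matrices shows that w.h.p. $|D|=O(dML/p)$.

The matrix $\Delta=(\widehat X-X^\circ)/(2\theta)$ satisfies the hypotheses of Lemma 11. Indeed, concatenating the two factorizations gives $b_j\in\mathbb G^{2d}$ and $\|a_i\|^2\le d/(2\theta^2)\le A$.

If $p=1$, then $D$ is empty and the scale is finished. For each other scale, perform the following steps separately.

*Step 2: Postpone columns with many errors.* Query a fresh sample at rate $p$. W.h.p. it contains at most $C_0dML$ edges of $D$. Put $\chi=\lceil C_0dL/\eta\rceil=\widetilde O(d)$.

Postpone all edges in columns that have more than $\chi$ sampled edges of $D$. There are at most $\eta M$ such columns. By a Chernoff bound, w.h.p.

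$$\text{every remaining column has at most }2\chi/p\text{ edges of }D. \tag{8}$$

For the rest of this scale, remove the postponed edges from the graph and from $D$ and $B$. Containers refer to the remaining graph.

*Step 3: Sample large errors.* Query another fresh sample at rate $p$, and let $F$ be its intersection with $B$. By (8), w.h.p. each column has at most $4\chi$ edges of $F$.

*Step 4: Explain the sampled errors.* While $F$ is nonempty, do the following.

- If a container holds at least $|F|/16$ edges of $F$, postpone the entire container and delete its edges from $F$.
- Otherwise, form $F'$ as in Lemma 11 and put $q=\min\{1,C_0L\nu/|F'|\}$. Consider all pairs $(i,e)$ such that row $i$ meets $F'$, $e\in F'$ and $i\sim\mathrm{col}(e)$. Select each pair independently with probability $q$, and query $(i,\mathrm{col}(e))$. *Mark* row $i$ if at least $q|F'|/(16\nu)$ of its selected pairs give edges of $D$. Delete from $F$ all edges in marked rows.

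The graph and the sets $D,B$ stay fixed during Step 4. The procedure returns $\widehat X$, clipped to $[-1,1]$, and the union $H_0$ of the edges postponed at all scales.

*4) Rounds and sample budget.* In the second case of Step 4, Chernoff bounds show that w.h.p. every row meeting $F'$ satisfies

$$z_i\ge\frac{|F'|}{8\nu}\ \Longrightarrow\ i\text{ is marked}\ \Longrightarrow\ z_i\ge\frac{|F'|}{32\nu}. \tag{9}$$

By Lemma 11, each iteration removes at least a $1/16$ fraction of $F$. There are therefore $O(L)$ iterations per scale and $O(L^2)$ rounds in total. Lemma 10 gives $|H_0|\le O(L^2)\eta Mk\le Mk/64$, by the choice of $\eta$.

Steps 1–3 make $O(A\theta^2+L)$ queries per vertex w.h.p. In an iteration of Step 4, a row meeting $F'$ receives at most $q\deg_F(i)=O(Lt)$ queries in expectation. A column meeting $F'$ receives at most $4\chi q\deg_F(j)=O(\chi Lt)$ in expectation. W.h.p. both counts are $\widetilde O(d^3)\le\widetilde O(A\theta^2)$. Each query takes $O(L/\theta^2)$ samples, so every round uses $\widetilde O(A)$ samples per vertex.

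*5) Accuracy.* Fix a scale with $p<1$. For a set $U$ of columns, let $Z(U)$ be the set of rows joined to $U$ by an edge of $D$.

By (9), a row marked in an iteration has an edge of $D$ to the column of a uniform member of $F'$ with probability at least $1/(32\nu)$. Drawing $O(\nu L)$ such columns shows that some set of this size covers all rows marked in the iteration. Hence all rows marked at this scale lie in $Z(U)$ for a single set $U$ of $O(\nu L^2)$ columns. By (8),

$$|Z(U)|\le2\chi|U|/p=\widetilde O(\nu d/p).$$

Let $C_1,\dots,C_m$, with $m=O(L)$, be the postponed containers. Since Step 4 empties $F$, the sample of Step 3 misses the set

$$B^*=\{(i,j)\in B:\ i\notin Z(U),\ (i,j)\notin C_1\cup\dots\cup C_m\}.$$

Consider all sets of this form, as $U$ and $C_1,\dots,C_m$ range over all choices of the stated sizes. This family is determined before Step 3 and has $\exp(\widetilde O(\nu d))$ members. A sample at rate $p$ misses a fixed set of size $x$ with probability at most $e^{-px}$. A union bound therefore gives $|B^*|=\widetilde O(\nu d/p)$ w.h.p.

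Every edge of $B\setminus H_0$ belongs to $B^*$ or has its row in $Z(U)$. The number of rows that meet $B\setminus H_0$ is thus at most

$$\widetilde O(\nu d/p)=\widetilde O\big(d^3M/(A\theta^2)\big). \tag{10}$$

This bound also holds when $p=1$, since $B$ is then empty.

Let $E_i\le2$ be the largest error of the returned estimate in row $i$ outside $H_0$. Clipping does not increase errors. So if $E_i>(2K+2)\theta$, then row $i$ meets $B\setminus H_0$ at scale $\theta$. The smallest scale has $\theta^2<4d^3/A$, and no row has $E_i>2K+2$. Grouping the rows by the size of $E_i$ and using (10) gives

$$\sum_iE_i^2\le O\Big(\frac{K^2d^3M}{A}\Big)+\sum_\theta O(K^2\theta^2)\,\widetilde O\Big(\frac{d^3M}{A\theta^2}\Big)=\widetilde O\Big(\frac{d^6M}{A}\Big).\qquad ∎$$

### D. Proof of Theorem 3

Put $m=\Lambda T/I\ge16$ and $\varepsilon=1/(4\sqrt m)$. For $\sigma\in\{\pm1\}^{I/2}$, define the rank-one matrix

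$$r_{2l-1,j}=-r_{2l,j}=\varepsilon\sigma_l\,\mathbf 1\{j\le I/2\}.$$

The oracle sends the classes with positive rewards to the first half of the servers, and the other classes to the second half. Thus $r^*T=\varepsilon mI/2$.

Let $Z_l$ be the number of class-$(2l-1)$ jobs served by the first half, minus the corresponding number of class-$2l$ jobs. Then

$$R(T)=\varepsilon\sum_l\big(m-\sigma_l\mathbb E[Z_l]\big).$$

Fix all signs except $\sigma_l$, and let $\mathbb E_\pm$ refer to its two values. Each job gives at most one observation, and the two affected classes have $2m$ arrivals in expectation. The relative entropy between the two laws of the history is therefore at most $2m\cdot2\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt8$.

The number of arrivals of a class has mean $m$ and variance at most $m$. Its expected excess over $m$ is thus at most $\sqrt m/2$. Clipping $Z_l$ to $[-m,m]$ now gives

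$$\mathbb E_+[Z_l]-\mathbb E_-[Z_l]\le2m/\sqrt8+\sqrt m\le m.$$

Averaged over uniform $\sigma$, the regret is at least $\varepsilon(I/2)(m/2)=\sqrt{I\Lambda T}/16$. ∎
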